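\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Soundness Proof for $k$-Induction Potentials\\ via Tail Infima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the analysis of probabilistic loops, latticed $k$-induction turns a
polynomial potential function into a piecewise bound on the expected return
value. Yang, Feng, Fu, Zhan, Ke and Wu proved that these upper and lower bounds
are sound for single loops with finite-support sampling, provided that the
termination time has an exponential tail and that the variables either have
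bounded updates or, in an affine loop, grow slowly enough relative to that tail
and to the degree of the potential. Their proof makes the piecewise bound into a
supermartingale, estimates its increments, and applies an extended Optional
Stopping Theorem. We give a shorter proof that needs none of these steps. First,
we cut the return value off at the infimum of the potential over the path from
time $n$ on, and bound the expectation of the result by induction on $n$.
Second, we observe that the cut has no effect once the loop has stopped. One
argument covers both classes of loops and arbitrary real return functions, and
it never estimates the size of the piecewise bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A probabilistic program makes random choices as it runs, so its output is a
random variable. The expectation of this output can rarely be computed exactly
in the presence of loops. One therefore looks for functions of the program state
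that satisfy a locally checkable condition, together with a soundness theorem
stating that such functions bound the expectation.

In this work, we consider the soundness theorems on which Yang et
al.~\cite{Yang} base their synthesis of piecewise bounds. Let $\Phi_f$ be the
characteristic function of a single loop with finite-support sampling and return
function $f$, let $X_f$ be the return value, and let $h$ be a polynomial of
degree $d$. Latticed $k$-induction~\cite{Batz21,LuXu} uses the operator
$\Psi_h(u)=\min\{\Phi_f(u),h\}$ to form the piecewise function
$H=\Psi_h^{k-1}(h)$. Theorems~4.11 and~4.12 of~\cite{Yang} state that
\[
  \Phi_f(H)\preceq h
  \quad\Longrightarrow\quad
  \E_{s^*}(X_f)\le H(s^*)\le h(s^*)
\]
at the initial state $s^*$, and dually for lower bounds. Both theorems assume
that the termination time $T$ satisfies $\Prob_{s^*}(T>n)=O(e^{-c_2n})$ with
$c_2>0$. The first is for affine loops in which an iteration enlarges each
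variable by a factor of at most $e^{c_3/d}$, up to an additive constant, where
$0<c_3<c_2$. The second is for loops with bounded updates.

A proof has to overcome two difficulties. (a)~The function $h$ need not be
inductive in one step. (b)~Neither $f$ nor $h$ need be bounded on either side,
so the usual description of the expectation as a least fixed point is not
available. The proof in~\cite{Yang} handles (a) by passing from $h$ to $H$,
which by a lemma of~\cite{Batz21} yields a supermartingale along the path
$s_0,s_1,\dots$ of the loop. It handles (b) by the extended Optional Stopping
Theorem (OST) of~\cite{Wang24}. Joining the two requires growth estimates for
$H$, a nested expression in minima, guards, substitutions and $f$.

To address the first difficulty, we modify the return value instead of the
potential. We replace $X_f$ by the \emph{tail infimum}
\[
  Z_n=\inf\{X_f,\;h(s_n),\;h(s_{n+1}),\;\dots\}.
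\]
The expectation of $Z_0$ is at most $h$ by construction, and the $k$-induction
condition carries this bound from $Z_n$ to $Z_{n+1}$.

The same device addresses the second difficulty. We have $Z_n=X_f$ when
$T\le n$, and otherwise the two differ by at most $2\sup_m|h(s_m)|$. Thus the
only function whose size matters is the polynomial $h$.

\smallskip
\noindent\emph{Technical Contributions.}
We prove both soundness theorems of~\cite{Yang} in full, using only the Markov
property at time one and elementary properties of expectation. They follow from
Proposition~\ref{prop:main}, which assumes only almost-sure termination and
integrability of $\sup_m|h(s_m)|$ in addition to the $k$-induction condition.
Martingales, optional stopping, the lemma of~\cite{Batz21} and the analysis of
$H$ are not needed. Neither are the assumptions that the loop is affine and that
$f$ is piecewise polynomial, so the second theorem becomes a special case of the
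first.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix our conventions on expectations and recall the operators
and loops studied in~\cite{Yang}.

\subsection{Probability Theory}

We write $[A]$ for the indicator of an event or predicate $A$. A random variable
that is bounded above by an integrable one has an expectation in
$[-\infty,\infty)$, and expectation is monotone and additive on such variables.
Symmetrically, a random variable bounded below by an integrable one has an
expectation in $(-\infty,\infty]$.

\subsection{$k$-Induction Operators}

Let $\Phi$ be a monotone map on a lattice and let $h$ be an element of the
lattice. The \emph{upper} and \emph{lower $k$-induction
operators}~\cite{Batz21,Yang} are
\[
  \Psi_h(u)=\Phi(u)\sqcap h
  \qquad\text{and}\qquad
  \Psi'_h(u)=\Phi(u)\sqcup h .
\]
Both are monotone. It is immediate that
$\Psi_h^{j}(h)\sqsubseteq h\sqsubseteq(\Psi'_h)^{j}(h)$ for all $j\ge0$.

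\subsection{Probabilistic Loops}

\noindent\emph{Syntax.}
A loop $P$ has the form $\textbf{while}\,(\varphi)\,\{C\}$. The guard $\varphi$
is a Boolean combination of polynomial inequalities in real variables. The body
$C$ is loop-free, and is built from polynomial assignments, sampling from
distributions of finite support, sequencing, conditionals and probabilistic
choices $\{C_1\}\,[p]\,\{C_2\}$. The loop is \emph{affine} if its conditions and
assignments are affine.

\smallskip
\noindent\emph{Semantics.}
A state assigns a real number to each variable, and is \emph{terminal} if it
violates $\varphi$. The loop defines a Markov chain with transition
probabilities $\mathbf P(s,t)$: a terminal state stays fixed, and any other
state moves according to one execution of $C$. Each state $s$ has finitely many
\emph{successors}, that is, states $t$ with $\mathbf P(s,t)>0$. All sums
$\sum_t$ below range over these. We fix an initial state $s^*$ and let $S$ be
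the countable set of states reachable from it.

For $s\in S$, let $\Prob_s$ and $\E_s$ denote probability and expectation over
the paths $s_0,s_1,\dots$ with $s_0=s$. The Markov property at time one
(see e.g.~\cite[Section~5.2]{Durrett}) says that
\begin{equation}\label{eq:markov}
  \E_s\bigl(Z(s_1,s_2,\dots)\bigr)=\sum_t\mathbf P(s,t)\,\E_t(Z)
\end{equation}
for each measurable function $Z$ of a path that is bounded above on the paths
starting at successors of $s$. The \emph{termination time} $T$ is the least $n$
for which $s_n$ is terminal, or $\infty$ if there is none.

\smallskip
\noindent\emph{Problem formulation.}
A \emph{return function} is any function $f:S\to\mathbb R$. The return value is
$X_f=f(s_T)$ if $T<\infty$. We put $X_f=0$ if $T=\infty$, which under our
hypotheses is a $\Prob_{s^*}$-null event. The problem is to bound
$\E_{s^*}(X_f)$ from above and below.

\section{An Overview of Our Approach}\label{sec:overview}

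We illustrate the argument on the running example of~\cite{Yang}, with $f=y$:
\[
  \textsc{Growing Walk}\colon\quad
  \textbf{while}\,(0\le x)\,
  \bigl\{\{x:=x+1;\ y:=y+x\}\ [0.5]\ \{x:=-1\}\bigr\}.
\]
We consider states with $x\ge-1$. The characteristic function is
\[
  \Phi_f(u)=[x<0]\cdot y+[x\ge0]\cdot
  \tfrac12\bigl(u(x+1,\,y+x+1)+u(-1,y)\bigr).
\]
Let $h=x+y+2$. One-step induction fails, because $\Phi_f(h)=h+\frac12$ for
$x\ge0$. However, $H=\min\{\Phi_f(h),h\}=[x<0]\cdot y+[x\ge0]\cdot h$ satisfies
$\Phi_f(H)\le h$, which is the condition for $k=2$.

\smallskip
\noindent\emph{Step 1: Taking tail infima.}
Let $u_n(s)=\E_s(Z_n)$. At terminal states $u_n=y$. From a state with $x\ge0$,
the value of $h$ increases while the guard holds and equals $X_f+1$ afterwards,
so $Z_0=\min\{X_f,\,x+y+2\}$. This gives $u_0=y+\frac x2+\frac34$. Deleting the
first state of a path turns $Z_{n+1}$ into $Z_n$, so $u_{n+1}=\Phi_f(u_n)$, and
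\[
  u_n=x+y+2-\frac{2x+2n+5}{2^{\,n+2}}\qquad(x\ge0).
\]

\smallskip
\noindent\emph{Step 2: Applying the $k$-induction condition.}
The sequence $u_n$ increases but never passes $h$. No closed form is needed to
see this. If $u_n\le h$, then $u_n\le u_{n+1}=\Phi_f(u_n)\le\Phi_f(h)$ as well.
Hence $u_n\le H$, and so $u_{n+1}\le\Phi_f(H)\le h$.

\smallskip
\noindent\emph{Step 3: Passing to the limit.}
The variables $Z_n$ and $X_f$ differ only if $T>n$. This event has probability
at most $2^{-n}$, while $h$ grows only quadratically along a path. Therefore
$u_n(s)\to\E_s(X_f)$, and $\E_s(X_f)\le H(s)$.

\section{Piecewise Bounds via Tail Infima}\label{sec:main}

In this section, we carry out the three steps in general and deduce the
soundness theorems. We fix a loop $P$, an initial state $s^*$, a return function
$f$ and an integer $k\ge1$.

\subsection{Expectation Functions}

An \emph{expectation function} is a function $u:S\to[-\infty,\infty)$. These
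functions form a lattice under the pointwise order $\preceq$, with pointwise
minimum and maximum as meet and join. The value $-\infty$ is admitted only for
the sake of the auxiliary functions $u_n$.

\begin{definition}[Characteristic Function]
For an expectation function $u$, let
\[
  \Phi_f(u)(s)=
  \begin{cases}
    f(s) & \text{if $s$ is terminal},\\
    \sum_t\mathbf P(s,t)\,u(t) & \text{otherwise}.
  \end{cases}
\]
\end{definition}

In the notation of~\cite{Yang}, this is
$[\neg\varphi]\cdot f+[\varphi]\cdot\mathit{pre}_C(u)$. The map $\Phi_f$ is
monotone, and its $k$-induction operators are $\Psi_h(u)=\min\{\Phi_f(u),h\}$
and $\Psi'_h(u)=\max\{\Phi_f(u),h\}$.

\subsection{Potential Functions}

\begin{definition}[Potential Functions~\cite{Yang}]
A function $h:S\to\mathbb R$ is a \emph{$k$-upper potential} if
$\Phi_f(\Psi_h^{k-1}(h))\preceq h$, and a \emph{$k$-lower potential} if
$\Phi_f((\Psi'_h)^{k-1}(h))\succeq h$.
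\end{definition}

\begin{proposition}\label{prop:main}
Let $h:S\to\mathbb R$ and $M=\sup_{n\ge0}|h(s_n)|$. Suppose that
$\Prob_{s^*}(T<\infty)=1$ and $\E_{s^*}(M)<\infty$.
\begin{itemize}
\item[\textup{(U)}] If $h$ is a $k$-upper potential, then $\E_{s^*}(X_f)$ exists
in $[-\infty,\infty)$ and
\[ \E_{s^*}(X_f)\le\Psi_h^{k-1}(h)(s^*)\le h(s^*). \]
\item[\textup{(L)}] If $h$ is a $k$-lower potential, then $\E_{s^*}(X_f)$ exists
in $(-\infty,\infty]$ and
\[ \E_{s^*}(X_f)\ge(\Psi'_h)^{k-1}(h)(s^*)\ge h(s^*). \]
\end{itemize}
\end{proposition}

\begin{proof}
We prove (U). Let $H=\Psi_h^{k-1}(h)$, so that $H\preceq h$ and
$\Phi_f(H)\preceq h$.

\smallskip
\noindent\emph{Step 1.} For $n\ge0$ and $s\in S$, put
\[
  Z_n=\inf\{X_f,\;h(s_n),\;h(s_{n+1}),\;\dots\},
  \qquad u_n(s)=\E_s(Z_n).
\]
The expectation exists in $[-\infty,\infty)$, because $Z_n\le h(s_n)$ and $s_n$
takes finitely many values on the paths from $s$. We have
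\begin{equation}\label{eq:chain}
  u_0\preceq h
  \qquad\text{and}\qquad
  u_n\preceq u_{n+1}\preceq\Phi_f(u_n).
\end{equation}
The first two inequalities hold since $Z_0\le h(s_0)$ and $Z_n\le Z_{n+1}$. The
third holds at a terminal state $s$ since there $Z_{n+1}\le X_f=f(s)$. If $s$ is
not terminal, deleting the first state of a path from $s$ leaves $X_f$
unchanged. Thus $Z_{n+1}(s_0,s_1,\dots)=Z_n(s_1,s_2,\dots)$, and
\eqref{eq:markov} gives $u_{n+1}(s)=\Phi_f(u_n)(s)$.

\smallskip
\noindent\emph{Step 2.} Suppose that $u_n\preceq h$. Then
$u_n\preceq\min\{\Phi_f(u_n),h\}=\Psi_h(u_n)$ by~\eqref{eq:chain}. Since
$\Psi_h$ and $\Phi_f$ are monotone, we obtain in turn
\[
  u_n\preceq\Psi_h^{k-1}(u_n)\preceq H
  \qquad\text{and}\qquad
  u_{n+1}\preceq\Phi_f(u_n)\preceq\Phi_f(H)\preceq h .
\]
As $u_0\preceq h$, induction shows that $u_n\preceq H$ for every $n$.

\smallskip
\noindent\emph{Step 3.} At terminal states $f=\Phi_f(H)\le h$. Hence every path
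with $T<\infty$ satisfies $X_f\le h(s_T)\le M$, so $\E_{s^*}(X_f)$ exists. On
such a path, $Z_n=X_f$ for $n\ge T$, and $Z_n\ge\min\{X_f,-M\}\ge X_f-2M$ for
all $n$. Therefore $X_f\le Z_n+2M\cdot[T>n]$, and by Step~2,
\[
  \E_{s^*}(X_f)\le H(s^*)+2\sum_{m>n}\E_{s^*}\bigl(M\cdot[T=m]\bigr).
\]
The sum is a tail of a series converging to $\E_{s^*}(M)<\infty$. Letting
$n\to\infty$ proves (U).

\smallskip
Finally, $\Phi_{-f}(-u)=-\Phi_f(u)$ for real-valued $u$, and negation exchanges
minimum and maximum. So (L) is (U) applied to $-f$ and $-h$.
\end{proof}

It remains to check that the side conditions of~\cite{Yang} make $M$ integrable.
For a program variable $x$, let $x_n$ denote its value in the state $s_n$.

\begin{definition}[Uniform Amplifier and Bounded Update~\cite{Yang}]
A number $c>0$ is a \emph{uniform amplifier} if there is a constant $a\ge0$ with
$|x_{n+1}|\le c\,|x_n|+a$ for all variables $x$, all $n$ and all paths from
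$s^*$. The loop has \emph{bounded updates} if there is a constant $a$ with
$|x_{n+1}-x_n|\le a$ for all such $x$, $n$ and paths.
\end{definition}

The next theorem contains~\cite[Theorem~4.11]{Yang}, in which $P$ is moreover
affine and $f$ is piecewise polynomial.

\begin{theorem}\label{thm:amplifier}
Let $d\ge1$ and let $h$ be a polynomial in the program variables of degree at
most $d$. Suppose that, for some $c_1>0$ and $c_2>c_3>0$,
\begin{itemize}
\item[\textup{(P1)}] the loop has a uniform amplifier $c\le e^{c_3/d}$, and
\item[\textup{(P2)}] $\Prob_{s^*}(T>n)\le c_1e^{-c_2n}$ for all sufficiently
large $n$.
\end{itemize}
Then statements \textup{(U)} and \textup{(L)} of Proposition~\ref{prop:main}
hold for $h$.
\end{theorem}

\begin{proof}
Put $r=e^{c_3/d}>1$ and $b=a/(r-1)$. By (P1), $|x_{n+1}|+b\le r\,(|x_n|+b)$, so
$|x_n|\le(|x_0|+b)\,r^n$ for each variable $x$. Summing over the monomials of
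$h$ gives a constant $K$ such that $|h(s_n)|\le Kr^{dn}=Ke^{c_3n}$ for all $n$
and all paths from $s^*$. By (P2), $T$ is finite almost surely. A path is
constant from time $T$ on, so $M\le Ke^{c_3T}$ and
\[
  \E_{s^*}(M)\le K\sum_{n\ge0}e^{c_3n}\,\Prob_{s^*}(T\ge n)<\infty,
\]
by (P2) and $c_3<c_2$. Proposition~\ref{prop:main} applies.
\end{proof}

If $h$ is constant, so is $M$, and (P1) is not needed. Since affinity played no
part, we obtain~\cite[Theorem~4.12]{Yang} as a special case.

\begin{theorem}\label{thm:bounded}
Suppose that $P$ has bounded updates and that \textup{(P2)} holds for some
$c_1,c_2>0$. Then \textup{(U)} and \textup{(L)} hold for every polynomial $h$.
\end{theorem}

\begin{proof}
Bounded updates make $c=1$ a uniform amplifier. Apply
Theorem~\ref{thm:amplifier} with $c_3=c_2/2$ and $d=\max\{1,\deg h\}$.
\end{proof}

\begin{remark}\label{rem:degree}
The hypotheses of Theorem~\ref{thm:amplifier} control the size of $h$, but not
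that of $H$. Consider the affine loop
\[
  \textbf{while}\,(x\le0)\,\bigl\{\{x:=1\}\ [0.75]\ \{y:=2y\}\bigr\},
\]
a benchmark of~\cite{Yang}, started at $(x,y)=(0,1)$. Take $f=-y^2$, $h=-y$ and
$k=2$. Conditions (P1) and (P2) hold with $d=1$, $c=2$, $c_1=1$, $c_2=\ln4$ and
$c_3=\ln2$. The function $\Phi_f(h)$ equals $-y^2$ at terminal states and
$-\frac54y$ elsewhere. Since $y\ge1$ on $S$, we have $H=\Phi_f(h)\preceq h$, and
hence $\Phi_f(H)\preceq h$. Yet $H(s_T)=-4^{T-1}$ and
$\Prob_{s^*}(T=n)=3\cdot4^{-n}$ for $n\ge1$, so $H(s_T)$ is not integrable. The
extended OST concludes that the stopped value is integrable, and so cannot apply
to $H(s_n)$ here.

The estimate in~\cite[Appendix~B.2]{Yang} takes $H$ to have the degree of $h$,
which is justified when the pieces of $f$ have degree at most $d$. The theorem
itself is unaffected, as $\E_{s^*}(X_f)=-\infty$ in this example, and the proof
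above covers all $f$ without a case distinction.
\end{remark}

\section{Related Works \& Conclusion}\label{sec:related}

We have derived the soundness of polynomial $k$-induction potentials, under the
growth and concentration conditions of Yang et al.~\cite{Yang}, from one
induction on tail infima and one geometric series. Below we compare this proof
with the closest work.

The definitions and the two soundness theorems are due to~\cite{Yang}, whose
proof is the only earlier one known to us. It has four ingredients: the lemma
that $\Phi_f(H)\preceq h$ implies $\Phi_f(H)\preceq H$~\cite[Lemma~2]{Batz21};
the verification that $H(s_n)$ is a supermartingale; estimates for its values
and increments from the piecewise polynomial form of $H$, made separately for
the two classes of loops; and the extended OST of~\cite{Wang24}. In our proof,
Step~2 takes the place of the first ingredient. The other three give way to the
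inequalities~\eqref{eq:chain} and the pathwise bound $X_f\le Z_n+2M\cdot[T>n]$.
The geometric bound on the program variables is common to both proofs. We do not
revisit the synthesis algorithms of~\cite{Yang}.

Latticed $k$-induction was introduced by Batz et al.~\cite{Batz21}, and a
variant was given by Lu and Xu~\cite{LuXu}. An algebraic proof of the principle
appears in~\cite{Batz26}. The principle bounds a least fixed point, which is the
expected return value in the lattice of nonnegative functions. For signed
functions this identification fails: in \textsc{Growing Walk}, the least fixed
point of $\Phi_f$ is $-\infty$ at every nonterminal state. Step~2 is elementary
order theory in the spirit of these works. The point of our argument is the
choice of the increasing sequence $u_n$, which starts below $h$ and still
converges to the expected return value at $s^*$.

Other approaches to lower bounds or to signed quantities rely on uniform
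integrability or on variants of the OST~\cite{Hark,Wang19,WHR}. The closest
hypothesis to that of Proposition~\ref{prop:main} is the domination condition of
Schreuder et al.~\cite[Theorem~1]{Schreuder}, which asks that a stopped
supermartingale be bounded in absolute value by an integrable random variable.
Their theorem could replace the extended OST in~\cite{Yang}, but one would still
have to show that $H(s_n)$ is a supermartingale and dominate it.
Remark~\ref{rem:degree} shows that such domination can fail. We dominate only
$h(s_n)$, which need not be a supermartingale.

Finally, tail infima are a classical tool. They are the device in the textbook
proof of Fatou's lemma~\cite[Section~1.5]{Durrett}. In optimal stopping, where
$\Psi_h$ corresponds to the Wald--Bellman operator, there is the related idea of
starting an iteration from the expected supremum of the payoff along a path; see
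Shiryaev~\cite[Chapter~2]{Shiryaev}. The sequence $u_n$ adapts these ideas to
the $k$-induction condition.

\begin{thebibliography}{99}

\bibitem{Batz21}
K.~Batz, M.~Chen, B.~L. Kaminski, J.-P. Katoen, C.~Matheja, and P.~Schr\"oer.
Latticed $k$-induction with an application to probabilistic programs.
In \emph{CAV}, 2021.

\bibitem{Batz26}
K.~Batz, B.~L. Kaminski, L.~Kehrer, G.~Klein, T.~Schmid, and H.~Urbat.
The algebra of iterative constructions.
In \emph{LICS}, 2026. arXiv:2605.03176.

\bibitem{Durrett}
R.~Durrett.
\emph{Probability: Theory and Examples}, 5th edition.
Cambridge University Press, 2019.

\bibitem{Hark}
M.~Hark, B.~L. Kaminski, J.~Giesl, and J.-P. Katoen.
Aiming low is harder: Induction for lower bounds in probabilistic program
verification.
In \emph{POPL}, 2020. arXiv:1904.01117.

\bibitem{LuXu}
J.~Lu and M.~Xu.
Bisection value iteration.
In \emph{APSEC}, 2022.

\bibitem{Schreuder}
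A.~Schreuder, L.~Winkler, L.~Kov\'acs, and C.-H.~L. Ong.
Polynomial invariants for probabilistic transition systems with unbounded
support.
arXiv:2609.02446, 2026.

\bibitem{Shiryaev}
A.~N. Shiryaev.
\emph{Optimal Stopping Rules}.
Springer, 1978.

\bibitem{WHR}
D.~Wang, J.~Hoffmann, and T.~Reps.
Expected-cost analysis for probabilistic programs and semantics-level adaption
of optional stopping theorems.
arXiv:2103.16105, 2021.

\bibitem{Wang19}
P.~Wang, H.~Fu, A.~K. Goharshady, K.~Chatterjee, X.~Qin, and W.~Shi.
Cost analysis of nondeterministic probabilistic programs.
In \emph{PLDI}, 2019. arXiv:1902.04659.

\bibitem{Wang24}
P.~Wang, T.~Yang, H.~Fu, G.~Li, and C.-H.~L. Ong.
Static posterior inference of Bayesian probabilistic programming via polynomial
solving.
In \emph{PLDI}, 2024. arXiv:2307.13160.

\bibitem{Yang}
T.~Yang, S.~Feng, H.~Fu, N.~Zhan, J.~Ke, and S.~Wu.
Piecewise analysis of probabilistic programs via $k$-induction.
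In \emph{POPL}, 2026. arXiv:2403.17567 (first posted March 2024; our numbering
follows the revised version with this title).

\end{thebibliography}

\end{document}
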